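\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\eb}{\bar e}
\newcommand{\tin}{t_{\mathrm{in}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Reach--Align--Slide Can Be Proved\\ without Differentiating the Ridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Qiu and Tao describe diffusion sampling by a \textbf{reach--align--slide}
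theorem relative to the log-density ridge of the noised training set. We give a
short proof that uses no curvature, reach or velocity estimate for the ridge.
Reaching follows from an entropy inequality, and aligning and sliding follow
from one Lyapunov estimate applied to explicit functions. The
training-independent terms improve from $d\delta^c$ and $d\sqrt\delta$ to
$d\delta$. Two of the original statements need correction, as we show by
counterexample. The constant in the reaching bound is too small, and we obtain
the optimal dependence on the training error. The alignment bound holds for data
spanning an affine space of the ridge's dimension, but fails in general. For
generic data it holds after adding a term that vanishes when the tangential
error stays below a data-dependent constant.
\end{abstract}

\section{Introduction}

A diffusion model \citep{ho,song} run with the exact score of a finite training
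set reproduces that set. New samples therefore come from error, and it matters
how the direction of the error affects their location. \citet{hqt} address this
with a time-dependent ridge of the noised empirical density. Their main result
(Theorems 3.1--3.3) has three stages. Samples reach a tube around the ridge,
normal error bounds their distance from it, and tangential error bounds their
displacement along it.

Their proof applies It\^o's formula to the distance from the moving ridge. This
calls for estimates on the second fundamental form, the reach, the derivatives
of the projection, the ridge velocity and a moving frame. We ask:
\begin{center}
\emph{How much of the geometry of the ridge does the theorem need?}
\end{center}
It needs only the position of the ridge near the training points, which
Brouwer's theorem supplies. To each training point we attach an explicit
function that dominates the squared distance to the ridge, up to a negligible
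error. We then average these functions with the posterior weights. In this
average the nonlinear drift of the exact sampler becomes a linear contraction
toward each point.

The closest work in method controls the distance to the data by Lyapunov or
comparison arguments \citep{wan,alieva,liao}. Appendix~\ref{app:related}
discusses it and credits the standard ingredients. Specifically, we
\begin{itemize}
\item[(1)] locate the ridge near the data (Section~\ref{sec:ridge});
\item[(2)] prove the three stages with sharper rates in $\delta$, without
assuming that the sampler stays in the tube
(Sections~\ref{sec:reach}--\ref{sec:slide});
\item[(3)] show that the reaching and alignment bounds are false as originally
printed, so that some correction of each is unavoidable
(Section~\ref{sec:examples}).
\end{itemize}

\section{Preliminaries}

\noindent\textbf{Data and sampler.}
We use the setting of \citet{hqt} throughout.
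\begin{assumption}\label{as:data}
The law $p$ is uniform on $x_1,\dots,x_n\in\R^d$, $n\ge2$, with
$\Delta=\min_{i\ne j}|x_i-x_j|>0$ and $R=\max_i|x_i|$.
\end{assumption}
Put $a_s=e^{-s}$ and $h_s=1-e^{-2s}$. The Ornstein--Uhlenbeck (OU) process
started from $p$ has marginal $p_s$, the law of $X_s=a_sX_0+\sqrt{h_s}\,\xi$
with $\xi$ standard Gaussian. Let $m(s,x)=\E[a_sX_0\mid X_s=x]$, let $m_A$ be
the learned mean, and let $e=m_A-m$. The sampler is
\begin{equation}\label{eq:sampler}
\dd Y_t=\Big(Y_t+\frac{2(m_A(T-t,Y_t)-Y_t)}{h_{T-t}}\Big)\dd t+\sqrt2\,\dd B_t,
\qquad Y_0\sim\mathcal N(0,I_d),
\end{equation}
stopped at $T-\delta$. With $e=0$ and initial law $p_T$, it is the time reversal
of $X$. For well-posedness we take $m_A$ to be Borel and of linear growth in
$x$, uniformly in $s$. Set
\[
\varepsilon_A=\int_\delta^T\frac{\E|e(s,X_s)|^2}{h_s^2}\,\dd s,\qquad
\varepsilon(T)=\frac{a_T}{2}\Big(\sqrt{d/h_T}+R\Big).
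\]

\noindent\textbf{Initial and accumulated terms.}
For a stopping time $\sigma$ and a function $g\ge0$, define
\[
I_\sigma=\E\Big[\Big(\frac{h_\delta}{h_{T-\sigma}}\Big)^{3/2}(|Y_\sigma|+R)^2\Big],
\qquad
J_\sigma[g]=\E\int_\sigma^{T-\delta}\frac{h_\delta^{3/2}}{h_{T-t}^{5/2}}\,
g(T-t,Y_t)\,\dd t .
\]
In statements involving $\sigma$, all expectations are restricted to
$\{\sigma\le T-\delta\}$. The positive constants $C,\gamma,\delta_0,r_*$ depend
only on $R$, the pairwise distances of the data, and the ridge parameters
$d^*,c$ below. They do not depend on $d,T,\delta,\sigma$ or $m_A$. We always
take $\delta\le\delta_0$.

\section{Geometry of the Inference Process}

\subsection{Log-density Ridges near the Data}\label{sec:ridge}

Fix $1\le d^*<d$ and $c\in[\frac12,1)$.
\begin{definition}[\citealp{hqt}]
A point $x$ belongs to $\cR_s$ if $\nabla\log p_s(x)$ lies in the span of $d^*$
leading orthonormal eigenvectors of $\nabla^2\log p_s(x)$, and the other
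eigenvalues are at most $-c/h_s$.
\end{definition}
The original definition presumes a gap after the $d^*$-th eigenvalue. Where
there is none we allow any choice of eigenvectors, which makes $\cR_s$ closed.

Let $D_s(x)=\dist(x,\cR_s)^2$ and let $\Pi_s(x)$ be a measurably chosen nearest
point. Split $e=e^\perp+e^\parallel$ along the normal and tangent spaces of
$\cR_s$ at $\Pi_s(x)$. Our bounds use only that this splitting is orthogonal and
that $x-\Pi_s(x)$ is normal. At a singular point of the ridge, any splitting
with these properties will do. If the ridge is empty, any orthogonal splitting
will do.

For small $s$, the ridge passes within $O(s)$ of every center $a_sx_i$. It is
also nearly flat on a ball of fixed radius about each center, provided the
following condition holds (Lemma~\ref{lem:ridge}).
\begin{assumption}[Used only in Theorem~\ref{thm:align}(2)]\label{as:gen}
For each $i$, the data in some closed ball centered at $x_i$ have an affine hull
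$L_i$ of dimension exactly $d^*$.
\end{assumption}
This holds if the data have affine dimension at least $d^*$ and their pairwise
distances are distinct: a growing ball then gains one point at a time.

\subsection{Stage 1 - Reaching the Tube}\label{sec:reach}

Given continuous radii $\rho_s>0$, let
$\tin=\inf\{t:D_{T-t}(Y_t)\le\rho_{T-t}^2\}$.
\begin{theorem}\label{thm:reach}
With $e_\delta=3\,\Pp(|\xi|>\rho_\delta/\sqrt{h_\delta}-1)^{1/2}$,
\[
\Pp(\tin\le T-\delta)\ge\exp(-\varepsilon_A)-e_\delta-\varepsilon(T).
\]
\end{theorem}
Here $e_\delta\to0$ if $\rho_\delta^2/h_\delta\to\infty$, a condition the
original proof also needs. If
$\rho_\delta^2/(h_\delta\log(1/h_\delta))\to\infty$, then $e_\delta$ decays
faster than every power of $\delta$.

\citet{hqt} state the bound with $1-\sqrt{\varepsilon_A/8}$ in place of
$\exp(-\varepsilon_A)$. Since $1-e^{-x}\le\min(x,\sqrt{x/2})$, our bound implies
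theirs when $\varepsilon_A\le1/8$, and always implies it with $2$ in place of
$8$. Section~\ref{sec:ex1} shows that $8$ is false in general and that
$\exp(-\varepsilon_A)$ is optimal.

\subsection{Stage 2 - Aligning with the Ridge}

\begin{theorem}\label{thm:align}
For every stopping time $\sigma$,
\[
\E D_\delta(Y_{T-\delta})\le C\big(d\delta+I_\sigma+J_\sigma[g]\big)
\]
in each of the following cases:
\begin{itemize}
\item[(1)] the data have affine dimension $d^*$, and $g=|e^\perp|^2$;
\item[(2)] Assumption~\ref{as:gen} holds, and
$g=|e^\perp|^2+|e^\parallel|^2\,\mathbf 1\{|e^\parallel|>r_*\}$;
\item[(3)] the data are arbitrary, and $g=|e|^2$.
\end{itemize}
In case (1), $D_{T-\sigma}(Y_\sigma)$ may replace $(|Y_\sigma|+R)^2$ in
$I_\sigma$.
\end{theorem}
The threshold $r_*$ does not shrink with $\delta$. Thus a tangential error of
constant size may move samples away from the training set at no cost in the
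bound. Section~\ref{sec:ex2} shows that the extra term in (2) cannot be deleted.

\begin{remark}[Scope of the original argument]
Case (1) contains every data set for which the geometric input of the original
proof is valid. Indeed, Proposition 3.1 of \citet{hqt}, with $\theta_s=h_s^3$,
asserts that the reach $r_s$ of $\cR_s$ tends to infinity as $s\to0$. Points
$x,x'$ of a submanifold of reach $r_s$ satisfy
$\dist(x'-x,T_x)\le|x'-x|^2/(2r_s)$, where $T_x$ is the tangent space
\citep[Theorem 4.18]{federer}. Applied to ridge points converging to the data,
this forces affine dimension at most $d^*$. The eigenvalue gap then forces
equality.
\end{remark}

\subsection{Stage 3 - Sliding along the Ridge}\label{sec:slide}

Fix $i$. Let the columns of $U_s$ be $d^*$ leading orthonormal eigenvectors of
$\nabla^2\log p_s(a_sx_i)$. As in the original statement, the eigenvalue gap
that determines their span is presumed; we need it only for small $s$. Put
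\[
u_t=U_{T-t}^\top(Y_t-a_{T-t}x_i),\qquad e^{\parallel,i}(s,x)=U_s^\top e(s,x).
\]
For a continuous function $\theta_s$, let $\mathcal B_s$ be the region where
$x_i$ has posterior probability at least $1-\theta_s$. Let $\Omega_i$ be the
event that $Y_t\in\mathcal B_{T-t}$ for all $t\in[\sigma,T-\delta]$.
\begin{theorem}\label{thm:slide}
For every stopping time $\sigma$,
\[
\E\big[|u_{T-\delta}|^2\mathbf 1_{\Omega_i}\big]\le
C\Big(d\delta+I_\sigma+
J_\sigma\big[|e^{\parallel,i}|^2+\theta^2+\exp(-\gamma/h)|e|^2\big]\Big).
\]
\end{theorem}

\noindent\textbf{Recovering the original form.}
\citet{hqt} treat the entry time as fixed while $\delta\to0$, and drop the
initial term of Gr\"onwall's inequality. Their proof also chooses $\theta_s$
small enough to cancel negative powers of $h_s$. The next statement makes these
conventions explicit.
\begin{corollary}
Fix $T$, $m_A$ and $s_1>0$, and let $\theta_s=O(h_s^{1/4})$. Restrict
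expectations to $\{\tin\le T-s_1\}$. Then, as $\delta\to0$, with $g$ as in
Theorem~\ref{thm:align},
\begin{align}
\E D_\delta(Y_{T-\delta})&=O\Big(d\delta^c+\delta^c\,
\E\int_{\tin}^{T-\delta}h_{T-t}^{-1-c}\,g(T-t,Y_t)\,\dd t\Big),\label{eq:A}\\
\E\big[|u_{T-\delta}|^2\mathbf 1_{\Omega_i}\big]&=O\Big(d\sqrt\delta+\sqrt\delta\,
\E\int_{\tin}^{T-\delta}h_{T-t}^{-3/2}|e^{\parallel,i}(T-t,Y_t)|^2\,\dd t\Big).
\label{eq:S}
\end{align}
\end{corollary}
\begin{proof}
Take $\sigma=\tin$ on the stated event and $\sigma=\infty$ off it. Linear growth
gives $\E\sup_{t\le T-s_1}|Y_t|^2<\infty$. By Gr\"onwall's inequality it also
gives $\E|Y_{T-s}|^2=O(h_s^{-N})$ for some $N$. So $I_\sigma$ and
$J_\sigma[\exp(-\gamma/h)|e|^2]$ are $O(\delta^{3/2})$, while
$J_\sigma[\theta^2]=O(\sqrt\delta)$. Finally,
$h_\delta^{3/2}h_s^{-5/2}\le h_\delta^\kappa h_s^{-1-\kappa}$ for $s\ge\delta$
and $\kappa\in\{c,\frac12\}$.
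\end{proof}
Estimate \eqref{eq:S} is the original sliding bound. Estimate \eqref{eq:A} is
the original alignment bound in case (1), and also in case (2) whenever
$|e^\parallel|\le r_*$.

\section{Counterexamples}\label{sec:examples}

The proofs of the three theorems do not depend on this section.

\subsection{Two Points in 3D Space}\label{sec:ex1}

Take the data $(\pm1,0,0)$ and $d^*=1$. The ridge is the first axis, so every
constant radius $\rho$ is admissible. Let $m_A$ be the exact posterior mean for
$p'=\alpha p+(1-\alpha)\delta_{(0,1,0)}$, with $0<\alpha<1$. The OU path law
started from $p'$ dominates $\alpha$ times the one started from $p$. Hence
$\varepsilon_A\le\log(1/\alpha)$, by \eqref{eq:girsanov} below.

The sampler is within total variation $\varepsilon(T)$ of the reversed OU
process started from $p'$. A planar OU process started away from the origin
almost surely never hits it. Therefore
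\[
\Pp(\tin\le T-\delta)\le\alpha+\varepsilon(T)+o(1)\qquad(\rho\to0),
\]
uniformly in $\delta$. Choose $T$ large, then $\rho$ small, then $\delta$ small.
Since $\alpha\le\exp(-\varepsilon_A)$, Theorem~\ref{thm:reach} is asymptotically
an equality. For $\alpha=\frac12$ the probability falls below $0.51$, whereas
$1-\sqrt{(\log2)/8}>0.70$.

\subsection{Three Points in 2D Plane}\label{sec:ex2}

Take $d^*=1$ and
\[
x_1=(0,0),\quad x_2=(10,4),\quad x_3=(10,-2),\qquad
m_A(s,x)=a_sz_*,\quad z_*=(-20,0).
\]
Assumption~\ref{as:gen} holds. We show that \eqref{eq:A} fails with
$g=|e^\perp|^2$, using the rescaled notation $z,v,w_j,\mu,\Sigma,\eb$ of
Appendix~\ref{app:tools}.

\smallskip\noindent\textbf{The ridge.}
On the square $K=z_*+[-2,2]^2$, the weights $w_2,w_3$ and their gradients are
exponentially small in $1/v$, and $w_2/w_3=\exp(6(z_2-1)/v)$. By \eqref{eq:cov},
$\Sigma=w_2S_2+w_3S_3$ with $S_j\to x_jx_j^\top$ in $C^1(K)$ as $v\to0$. Also
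$\omega:=z-\mu\to z$ in $C^1(K)$.

For $z\in K$, the line $\R z$ makes an angle below $30^\circ$ with each of
$\R x_2$ and $\R x_3$. So
$\omega^\top\Sigma\omega>\frac12|\omega|^2\tr\Sigma$ for small $v$. Thus the
eigenvalues are simple on $K$, and $\omega$ is a leading eigenvector as soon as
it is an eigenvector. The eigenvalue threshold holds because $\Sigma$ is
exponentially small. Hence the ridge in $K$ is given by
\[
w_2A_2+w_3A_3=0,\qquad
A_j:=\det(\omega,S_j\omega)\longrightarrow\det(z,x_j)\,(z\cdot x_j).
\]
The two limits do not vanish on $K$ and have opposite signs. The equation
becomes $6(z_2-1)=v\log(-A_3/A_2)$, where the logarithm is bounded in $C^1(K)$.
So the ridge in $K$ is a graph $z_2=1+O(v)$ with slope $O(v)$. Multiple
eigenvalues outside $K$ play no role below.

\smallskip\noindent\textbf{The sampler.}
Equation \eqref{eq:Z} reads $\dd Z=(z_*-Z)\dd\tau+\sqrt v\,\dd W$, so
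$\E|Z-z_*|^2=O(v)$ for fixed $T$. Hence $D_\delta(Y_{T-\delta})\to1$ in
probability. When $|Z-z_*|\le\frac14$ and $v$ is small, every nearest ridge
point is interior to $K$. The error $\eb=z_*-\mu$ is then horizontal up to
$O(v)$, so $e^\perp=O(v)$. Since $e$ is bounded, Chebyshev's inequality gives
$\E|e^\perp(s,Y_{T-s})|^2=O(h_s)$.

With $g=|e^\perp|^2$, the right side of \eqref{eq:A} is therefore $O(\delta^c)$,
even if the integral starts at $0$. The left side stays bounded away from zero.
This remains so on $\{\tin\le T-s_1\}$, an event of positive probability for
small $s_1$ because $Y_{T-s_1}$ is a nondegenerate Gaussian.

The original argument takes the score at a ridge point to be tangent to the
ridge. Here its normal component has order $1/h_s$.

\section{Conclusions and Limitations}

The three stages follow from the position of the ridge near the data, an entropy
inequality and one Lyapunov estimate. The reaching and alignment bounds are
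proved in corrected form, since their printed forms are false. When ties among
distances violate Assumption~\ref{as:gen}, our alignment bound involves the full
error, and we do not know whether case (2) extends to such data. We do not treat
time discretization or the training analysis of \citet{hqt}.

\appendix

\section{Related Work}\label{app:related}

\noindent\textbf{Attraction to the data.}
The ridge family, the three stages and the directional errors are due to
\citet{hqt}. So is the use of a fixed point of the posterior mean to find a
ridge point near each center. \citet{wan} study attraction to the data for the
flow ODE, using squared distances and logarithmic time. \citet{alieva} use a
negative power of the noised density as a Lyapunov function for the SDE, and
prove support recovery under relative score error. \citet{liao} studies
localization near training points under singular score errors. \citet{shen}
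bound normal contraction and tangential drift relative to a given manifold.

\smallskip\noindent\textbf{Ridges.}
\citet{gen} show that ridges approximate an underlying manifold at small noise.
Lemma~\ref{lem:ridge} is an analogue for a fixed finite set. It is known that
the rotation of the Hessian eigenspaces enters the normal space of a ridge
\citep{cgw} and affects dynamics near it \citep{qiao}. The example of
Section~\ref{sec:ex2} exploits this effect.

\smallskip\noindent\textbf{Standard ingredients.}
The rescaling below is standard \citep{karras,wan}, as is the use of Girsanov's
theorem \citep{chen}, which the original Stage 1 shares. Identity
\eqref{eq:doob} is the $h$-transform of \citet{doob}. It rests on the martingale
property of posterior weights, familiar from stochastic localization
\citep{eldan}.

\section{Rescaling and Two Lemmas}\label{app:tools}

Write $a,h$ for $a_s,h_s$, and put $z=x/a$, $v=h/a^2=a^{-2}-1$ and $\eb=e/a$.
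The posterior weights, mean and covariance of the data are
\begin{equation}\label{eq:cov}
w_j=\frac{\exp(-|z-x_j|^2/2v)}{\sum_k\exp(-|z-x_k|^2/2v)},\quad
\mu=\sum_jw_jx_j,\quad
\Sigma=\sum_{j<k}w_jw_k(x_j-x_k)(x_j-x_k)^\top .
\end{equation}
We have $\nabla\log p_s=a(\mu-z)/h$ and $\nabla^2\log p_s=(\Sigma/v-I)/h$. So
$z$ lies on the rescaled ridge $\widehat\cR_v=\cR_s/a$ exactly when $z-\mu$ lies
in a leading $d^*$-dimensional eigenspace of $\Sigma$ and
$\lambda_{d^*+1}(\Sigma)\le(1-c)v$.

Let $Z=Y_t/a_{T-t}$ and $\tau=-\log v_{T-t}$, so that $\dd\tau=2\,\dd t/h$. Then
\eqref{eq:sampler} becomes
\begin{equation}\label{eq:Z}
\dd Z=(\mu-Z+\eb)\,\dd\tau+\sqrt v\,\dd W.
\end{equation}
Its space-time generator is $\cL=\cL_0+\eb\cdot\nabla$, where
$\cL_0=\partial_\tau+(\mu-z)\cdot\nabla+\frac v2\Delta_z$. Below,
$\eta=\exp(-\gamma/v)$, and $\gamma$ may decrease from line to line.

\begin{lemma}[Lyapunov estimate]\label{lem:lyap}
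Let $F(v,z)\ge0$ be smooth, and let $F_t$ be its value along the sampler.
Suppose that, between stopping times $\sigma\le\sigma'\le T-\delta$,
\begin{equation}\label{eq:drift}
\cL F\le-\tfrac32F+C\,(vd+g/a^2).
\end{equation}
Then
\[
a_\delta^2\,\E\big[F_{T-\delta}\mathbf 1\{\sigma'=T-\delta\}\big]\le
\E\Big[\Big(\frac{h_\delta}{h_{T-\sigma}}\Big)^{3/2}a_{T-\sigma}^2F_\sigma\Big]
+2C\big(h_\delta d+J_\sigma[g]\big).
\]
\end{lemma}
\begin{proof}
It\^o's formula, localization and Fatou's lemma give
\[
\E[v^{-3/2}F]_{\sigma'}\le\E[v^{-3/2}F]_\sigma
+C\,\E\int_{t=\sigma}^{T-\delta}v^{-3/2}(vd+g/a^2)\,\dd\tau .
\]
Multiply by $a_\delta^2v_\delta^{3/2}$. Then use
$\int v^{-1/2}\dd\tau\le2v_\delta^{-1/2}$ and
$a_\delta^2(v_\delta/v)^{3/2}\le a^2(h_\delta/h)^{3/2}$.
\end{proof}

Under Assumption~\ref{as:gen}, let $P_i$ be the orthogonal projection onto
$L_i-x_i$, and let $Q_i=I-P_i$.

\begin{lemma}[Position of the ridge]\label{lem:ridge}
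There are $\ell\in(0,\Delta/12]$ and $v_0>0$ such that, for $v<v_0$ and all $i$:
\begin{itemize}
\item[(1)] $\dist(x_i,\widehat\cR_v)\le Cv$;
\item[(2)] under Assumption~\ref{as:gen}, if $y=z-x_i$ has $|y|\le\ell$, then
every point $\pi\in\widehat\cR_v$ nearest to $z$ satisfies
$|z-\pi-Q_iy|\le Cv$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $B$ be the closed ball of radius $3\ell$ about $x_i$. On $B$, the quantities
$1-w_i$, $|\mu-x_i|$ and $\|\Sigma\|$ are $O(\eta)$. So for small $v$ the
eigenvalue threshold holds on $B$, and $\mu$ maps $B$ into itself. Brouwer's
theorem gives a fixed point of $\mu$, which proves (1).

For (2), let $N$ index the data in the ball of Assumption~\ref{as:gen}. Choose
$\ell$ so small that each of these points is strictly closer to every point of
$B$ than all the other data are. Then
$\max_{k\notin N}w_k\le\eta\min_{j\in N}w_j$ on $B$. In \eqref{eq:cov}, the
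pairs within $N$ sum to a matrix with range $L_i-x_i$ and least nonzero
eigenvalue $\lambda\ge\min_Nw_j/C$; for the last bound, keep only the pairs
containing $i$. The other pairs sum to a matrix $E$ with
$\|E\|\le C\eta\lambda$. A symmetric perturbation of norm below $\lambda/4$
preserves the gap and moves the leading spectral projection by at most
$2\|E\|/\lambda$ \citep{dk}. So the leading rank-$d^*$ projection $P(\cdot)$ of
$\Sigma$ is continuous on $B$ and equals $P_i+O(\eta)$.

It follows that the continuous map
\[
\zeta\longmapsto\mu(\zeta)+P(\zeta)\big(x_i+P_iy-\mu(\zeta)\big)=x_i+P_iy+O(\eta)
\]
sends $B$ into itself. Its fixed points lie on the ridge, so
$|z-\pi|\le|Q_iy|+C\eta$. In particular $\pi\in B$. The ridge equation
$\pi-\mu(\pi)=P(\pi)(\pi-\mu(\pi))$ now gives $Q_i(\pi-x_i)=O(\eta)$, that is,
$Q_i(z-\pi)=Q_iy+O(\eta)$. By Pythagoras, $|P_i(z-\pi)|^2\le C\eta\le Cv^2$.
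\end{proof}

\section{Analysis of Stage 1}

We use Girsanov's formula \citep[Chapter 7]{ls}. Consider two diffusions with
noise $\sqrt2\,\dd B$, Borel drifts $b,b'$ of linear growth, and initial laws
$\nu,\nu'$ with finite second moments. Their path laws satisfy
\begin{equation}\label{eq:girsanov}
\mathrm{KL}(\mathbf P\|\mathbf P')=\mathrm{KL}(\nu\|\nu')
+\tfrac14\,\E_{\mathbf P}\int|b-b'|^2\,\dd t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
Start both the exact and the learned sampler from $p_T$. Let $q_*$ and $q$ be
their respective probabilities of ending in the tube. By
Lemma~\ref{lem:ridge}(1), each center is within $\sqrt{h_\delta}$ of
$\cR_\delta$, so $3\sqrt{1-q_*}\le e_\delta$.

The drifts differ by $2e/h$, so the relative entropy in \eqref{eq:girsanov} is
$\varepsilon_A$. Data processing gives $\varepsilon_A\ge-H-q_*\log q$, where $H$
is the binary entropy of $q_*$. By Jensen's inequality,
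$H\le2\log(\sqrt{q_*}+\sqrt{1-q_*})\le2\sqrt{1-q_*}$. By the weighted AM--GM
inequality,
\[
\exp(-\varepsilon_A)-H\le\exp(-\varepsilon_A-H)\le q^{q_*}\le q+1-q_* .
\]
Hence $q\ge\exp(-\varepsilon_A)-e_\delta$. Finally, convexity gives
\[
\mathrm{KL}(p_T\|\mathcal N(0,I_d))
\le\tfrac12\big(a_T^2R^2+d(h_T-1-\log h_T)\big)\le\tfrac12a_T^2(R^2+d/h_T).
\]
By Pinsker's inequality, changing the initial law costs at most
$\varepsilon(T)$.
\end{proof}

\section{Analysis of Stage 2}

\begin{proof}[Proof of Theorem~\ref{thm:align}(1)]
Let $L$ be the affine hull of the data, and let $Q$ project onto its normal
space. Then $\mu\in L$, and $\Sigma$ has range $L-x_1$ everywhere. So
$\widehat\cR_v=L$. The function $F=|Q(z-x_1)|^2=D_s/a^2$ satisfies
\[
\cL F=-2F+2Q(z-x_1)\cdot\eb+v(d-d^*)\le-\tfrac32F+2|\eb^\perp|^2+vd .
\]
Apply Lemma~\ref{lem:lyap} with $\sigma'=T-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}(2) and (3)]
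In case (3), set $P_j=0$ and $Q_j=I$. Fix a smooth nondecreasing function $\chi$
equal to $0$ on $[0,\ell/2]$ and to $1$ on $[\ell,\infty)$. With $y_j=z-x_j$,
define
\[
f_j=|Q_jy_j|^2+\chi(|y_j|)\,|P_jy_j|^2,\qquad F=\sum_jw_jf_j .
\]
For $v<v_0$ and every $j$, Lemma~\ref{lem:ridge} gives
$\dist(z,\widehat\cR_v)\le\sqrt{f_j}+Cv$: use part (1) where $f_j=|y_j|^2$ and
part (2) elsewhere. Hence $D_\delta\le2a_\delta^2F+C\delta^2$. Also
$a^2F\le(|x|+R)^2$. By Lemma~\ref{lem:lyap}, it suffices to prove
\eqref{eq:drift} everywhere.

\smallskip\noindent\textbf{The exact drift.}
Differentiating \eqref{eq:cov} gives
\begin{gather*}
v\nabla w_j=w_j(x_j-\mu),\qquad
v^2\Delta_zw_j=w_j(|x_j-\mu|^2-\tr\Sigma),\\
2v\,\partial_\tau w_j=w_j(|z-\mu|^2+\tr\Sigma-|y_j|^2).
\end{gather*}
Thus $\cL_0w_j=0$. In the product rule, the cross term
$v\nabla w_j\cdot\nabla f_j$ replaces $\mu$ by $x_j$:
\begin{equation}\label{eq:doob}
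\cL_0F=\sum_jw_j\Big(-y_j\cdot\nabla f_j+\frac v2\Delta_zf_j\Big)\le-2F+Cvd .
\end{equation}
The inequality holds because $\chi'\ge0$ gives $y_j\cdot\nabla f_j\ge2f_j$.

\smallskip\noindent\textbf{The gradient.}
Let $x_i$ be a data point nearest to $z$. Then
\[
\nabla F=\sum_jw_j\nabla f_j+\Gamma,\qquad
\Gamma=\sum_{j\ne i}\frac{f_j-f_i}{v}\,w_j(x_j-\mu).
\]
If $|y_i|\ge\ell$, then $f_j=|y_j|^2$ for all $j$ and
$w_j\le\exp(-(f_j-f_i)/2v)$, so $|\Gamma|\le2nR$. If $|y_i|<\ell$, then
$|\Gamma|\le C\eta/v\le C\min(1,v)$. Since $|\nabla f_j|\le2\sqrt{f_j}+C$, we
get $|\nabla F|\le2\sqrt F+C_1$ for a constant $C_1$. Therefore
\begin{equation}\label{eq:crude}
\cL F\le-\tfrac74F+Cvd+4|\eb|^2+C_1|\eb| .
\end{equation}
Choose $0<r\le\ell/16$ with $4r^2+C_1r\le\ell^2/4$, and set $r_*=r/2$.

\smallskip\noindent\textbf{Large error: $|\eb|>r$.}
The last two terms of \eqref{eq:crude} are at most $C|\eb|^2$. If $g=|e|^2$,
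this proves \eqref{eq:drift}. Otherwise $|e^\parallel|\le r/2$, and
\[
|\eb|^2\le g/a^2+\tfrac14r^2(1+v)\le g/a^2+\tfrac14|\eb|^2+\tfrac14r^2v,
\]
which again proves \eqref{eq:drift}.

\smallskip\noindent\textbf{Small error: $|\eb|\le r$.}
The last two terms of \eqref{eq:crude} sum to at most $\ell^2/4$. This is at
most $F/4$ if $|y_i|\ge\ell$, and at most $Cv$ if $v\ge v_0$. So suppose that
$|y_i|<\ell$ and $v<v_0$, and drop the index $i$. Both $\Gamma$ and the other
weights are $O(v)$. The identity in \eqref{eq:doob} then gives
\begin{align*}
\cL F+\tfrac32F&\le(\eb-y)\cdot\nabla f+\tfrac32f+Cvd\\
&=-\tfrac12f+2Qy\cdot\eb+2\chi\,Py\cdot\eb
+\chi'\,|Py|^2\Big(\frac{y\cdot\eb}{|y|}-|y|\Big)+Cvd .
\end{align*}
Wherever $\chi$ or $\chi'$ is nonzero, $|\eb|\le|y|/8$. So the $\chi'$ term is
nonpositive, and $2\chi\,Py\cdot\eb\le\chi|y|^2/4\le f/4$.

In case (2), $z-\pi$ is normal to the ridge, so Lemma~\ref{lem:ridge}(2) gives
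$Qy\cdot\eb\le|Qy|\,|\eb^\perp|+Cv$. In case (3), use
$Qy\cdot\eb\le|Qy|\,|\eb|$. In both cases $2Qy\cdot\eb\le f/4+4g/a^2+Cv$, and
\eqref{eq:drift} follows.
\end{proof}

\section{Analysis of Stage 3}

The moving frame can be replaced by a fixed projection. Under
Assumption~\ref{as:gen} this was shown in the proof of Lemma~\ref{lem:ridge}.
The following argument also covers ties.

\begin{lemma}\label{lem:frame}
There is an orthogonal projection $P$ with $\|U_sU_s^\top-P\|\le C\eta$ for all
$s>0$.
\end{lemma}
\begin{proof}
Only small $v$ matters. By \eqref{eq:cov}, $\Sigma$ at $z=x_i$ is a positive
multiple of a matrix $M(v)$ with entries in the ring $\mathcal E$ of finite real
linear combinations of the functions $\exp(-\beta/v)$. The eigenvalues of a
real-analytic symmetric family on an interval can be labeled analytically
(Rellich's theorem; \citealp[Section II.6]{kato}). Because of the gap, the same
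branches lead for all small $v$. Off a discrete set,
\[
U_sU_s^\top=\sum_{\lambda\text{ leading}}\ \prod_{\lambda'\ne\lambda}
\frac{M-\lambda'I}{\lambda-\lambda'},
\]
where $\lambda,\lambda'$ range over the distinct branches. Each branch is a root
of the characteristic polynomial. So each entry $\psi(v)$ of $U_sU_s^\top$ is
algebraic over the fraction field of $\mathcal E$.

Clearing denominators gives a finite identity
$\sum_k\exp(-\beta_k/v)\,\phi_k(\psi(v))=0$, with $\beta_0<\beta_1<\cdots$ and
nonzero polynomials $\phi_k$. Since $|\psi|\le1$, we get
$\phi_0(\psi(v))=O(\eta)$. So $\psi(v)$ is exponentially close to the finite set
of roots of $\phi_0$, and by continuity to a single root. The limit $P$ of the
projections is an orthogonal projection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slide}]
Let $y=z-x_i$ and $F=G(y)$, where $G(y)=|Py|^2+\eta^2|y|^2$. By
Lemma~\ref{lem:frame}, $|u|^2\le Ca^2F$. Also $a^2F\le2(|x|+R)^2$.

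The drift in \eqref{eq:Z} is $b-y$, with $b=\mu-x_i+\eb$. The quadratic form $G$
decreases in $\tau$, so the Cauchy--Schwarz inequality gives
\[
\cL F\le-2F+2\sqrt{F\,G(b)}+2vd\le-\tfrac32F+2G(b)+2vd .
\]
In $\mathcal B_s$ we have $|\mu-x_i|\le2R\theta_s$. Lemma~\ref{lem:frame} and
$1/v=1/h-1$ then give
\[
a^2G(b)\le C\big(|e^{\parallel,i}|^2+\theta^2+\exp(-\gamma/h)|e|^2\big).
\]
Apply Lemma~\ref{lem:lyap}, taking $\sigma'$ to be the first exit from
$\mathcal B_{T-t}$ after $\sigma$, capped at $T-\delta$.
\end{proof}

\end{document}
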